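\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\mathrm{d}}
\allowdisplaybreaks

\begin{document}
\title{Exact Weak-Noise Exponents of Chaotic Modulators\\ with an Encoded Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parameter is encoded in the initial state of an interval map, and the scaled orbit is sent over a Gaussian channel with signal-to-noise ratio (SNR) $\gamma$ and capacity $C$. For a class of piecewise linear maps, Merhav showed that at high SNR, and with vanishing probability of anomaly, the weak-noise error decays at an exponential rate of at most $C-\mu$, where $\mu$ is the shaping loss. We find the exact high-SNR rate, optimized over all encodings and all piecewise monotone maps with $r$ branches. It is $C-\mu-G_0(\sqrt{12\gamma}/r)+o(1)$, uniformly in $r$, with an explicit positive function $G_0$. A strong converse holds, and the saw-tooth map attains the rate. In the range of $r$ covered by Merhav's bound, the loss rises from $0.176$ to at least $0.280$ nats. When anomaly means an excess error, we also find the high-SNR trade-off with the outage exponent, up to a critical exponent. For each map in Merhav's class, we give a multi-letter formula for the rate at every SNR, and the exponential order of its gap to $\ln r$ at high SNR. Finally, we show that long-range memory raises the high-SNR rate to $\min\{\ln r,C-\mu\}+o(1)$ when $r\to\infty$.
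\end{abstract}

\section{Introduction}

Suppose that a parameter $\theta\in[0,1]$ is to be conveyed over the channel
\begin{equation}
y_t=u_t+z_t,\qquad t=1,\ldots,n,
\end{equation}
where the inputs depend on $\theta$ and the noise is white and Gaussian with variance $\sigma^2$. A non-linear modulator can make the typical estimation error exponentially small in $n$, at the price of occasional gross errors, known as anomalies \cite[Chap.~8]{WJ}. It is therefore natural to constrain the probability of anomaly and to minimize the remaining, weak-noise, error. This formulation was developed in \cite{KGT,M19,M20}. Without structural constraints on the modulator, the best decay rate of the error is the capacity $C=\frac12\ln(1+\gamma)$, where $\gamma$ is the SNR \cite{M20}.

A chaotic modulator transmits an orbit of an interval map whose initial state carries the parameter. Such modulators have been studied as analog codes \cite{CW}, and their limitations in Gaussian noise were examined in \cite{Kay,Lalley,HM}. The work closest to ours is that of Merhav \cite{M23}, on piecewise linear maps with $r$ branches. By a tube-packing argument, he bounds the high-SNR decay rate by
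\begin{equation}\label{old}
C-\mu+o(1),\qquad \mu=\frac12\ln\frac{2\pi e}{12}\approx0.176,
\end{equation}
in the range $r<e^{C-\mu}$. The term $\mu$ reflects the confinement of the signal to a cube. Merhav notes that the dependence between consecutive samples is a second source of loss, and he leaves the joint treatment of the two effects open.

We carry out this joint treatment. The initial state may be any function of $\theta$, an option mentioned in \cite[footnote~1]{M23}. The results are the following.
\begin{enumerate}
\item Over all piecewise monotone maps with $r$ branches, the best rate is
\[
C-\mu-G_0(\sqrt{12\gamma}/r)+o(1)
\]
as $\gamma\to\infty$, uniformly in $r$. Here $G_0(\Delta)$ is the divergence of a standard Gaussian variable, reduced modulo $\Delta$, from the uniform law. The converse holds for any fixed anomaly probability below one, and it needs no regularity of the encoder or of the anomaly event. The saw-tooth map attains it. If anomaly is defined as an excess error, the result extends to anomaly probabilities $e^{-n\alpha}$, and it is tight for $\alpha$ up to a critical value.
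\item For each map of \cite{M23}, the rate at every SNR is a limit of finite-dimensional capacities, with an explicit error bound. It is strictly below $\ln r$, and we find the exponential order of the gap as $\gamma\to\infty$.
\item If $r$ is unrestricted, the best rate at every SNR is the amplitude-constrained capacity. With long-range memory, about $e^{C-\mu}$ branches suffice to approach it at high SNR. Without memory they do not.
\end{enumerate}

The quantity $G_0(\Delta)$ is familiar as the capacity of the mod-$\Delta$ Gaussian channel \cite{FTC}. Wrapping onto a circle has also been used to study Gaussian mixtures and channel inputs with finitely many atoms \cite{MWY,WBD}; see also \cite{BD}. A chaotic signal, however, takes a continuum of values, and its constraint is a dynamical one: each state has at most $r$ intervals of predecessors. We turn this constraint into a bound on a transfer matrix of R\'enyi capacities. One ingredient, an extremal property of equally spaced points, comes from the theory of optimal quadrature \cite{Mot,Zh,Hoa,Bab}. We prove the version we need, without claiming it as new.

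Section~\ref{setting} defines the problem, and Section~\ref{props} develops properties of the signal sets. Section~\ref{conv} contains the lower bound on the error, and Section~\ref{ach} the matching scheme. Section~\ref{given} treats individual maps, and Section~\ref{memory} treats systems with memory. Two auxiliary proofs appear in the appendices.

\section{The Modulators and the Performance Criterion}\label{setting}

For $r\ge2$, let $\cT_r$ be the class of maps $T:[0,1]\to[0,1]$ for which $[0,1]$ is a disjoint union of at most $r$ intervals, on each of which $T$ is monotone. Continuity is not required. The modulator is
\begin{equation}
s_0=\psi_n(\theta),\qquad s_t=T(s_{t-1}),\qquad u_t=\sqrt{12Q}\,\bigl(s_t-\tfrac12\bigr),\qquad t=1,\ldots,n,
\end{equation}
where $\psi_n:[0,1]\to[0,1]$ is arbitrary. We write
\begin{equation}
\gamma=Q/\sigma^2,\qquad L=\sqrt{12\gamma},\qquad \Delta=L/r.
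\end{equation}
After shifting and scaling, the receiver observes $Y_t=Ls_t+Z_t$, with independent standard Gaussian $Z_t$, and forms an estimate $\hat\theta$. The \emph{signal set} is
\[
\cU_n=\{L(s_1,\ldots,s_n):\ s_0\in[0,1]\}\subseteq[0,L]^n .
\]
As for the chaotic modulators of \cite{M23}, $Q$ enters only through the scale factor. All our converses remain valid if one also demands $\|u^n\|^2\le nQ$ for every $\theta$, and the scheme of Section~\ref{ach} meets this demand.

The maps of \cite{M23} are indexed by a positive probability vector $P=(p(0),\ldots,p(r-1))$. With $F(x)=\sum_{x'<x}p(x')$,
\[
T_P(s)=\frac{s-F(x)}{p(x)}\quad\text{for }F(x)\le s<F(x+1),\qquad T_P(1)=1 .
\]
Uniform $P$ gives the saw-tooth map. Let the digit $x_t$ be the index of the branch containing $s_t$. Then
\begin{equation}\label{back}
s_t=F(x_t)+p(x_t)s_{t+1}.
\end{equation}
Conversely, any digit string and any terminal state in $(0,1)$ define an orbit through \eqref{back}. Some encoding $\psi_n$ is necessary for these maps: if $s_0=\theta$, then $\theta=0$ and $\theta=F(1)$ produce the same signal.

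For $\alpha\ge0$, call $R\ge0$ \emph{$\alpha$-achievable} if there are encoders and estimators with
\begin{equation}\label{excess}
\sup_\theta\Pr\{|\hat\theta-\theta|>e^{-nR}\}=o(e^{-n\alpha}).
\end{equation}
Let $R_T(\alpha,\gamma)$ be the supremum of such $R$. This is the excess-error criterion of \cite{M12}.

For $\alpha=0$, it is equivalent to the criterion of \cite{M23}. There, $\rho$ is an even convex cost with $\rho(0)=0$ and $\rho(e^{-nc})=e^{-n\zeta(c)+o(n)}$; we take $\zeta$ to be continuous on $[0,\infty)$. One chooses outage events $\cO_n(\theta)$ with $\sup_\theta\Pr\{\cO_n(\theta)\}\to0$, and the weak-noise cost is
\begin{equation}
\mathcal{E}_n=\sup_\theta\E\{\rho(\hat\theta-\theta)\mid\cO_n^c(\theta)\}.
\end{equation}
Taking the event in \eqref{excess} as the outage gives $\mathcal{E}_n\le\rho(e^{-nR})$. In the other direction, Markov's inequality gives, for any outage events,
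\begin{equation}\label{markov}
\Pr\{|\hat\theta-\theta|>e^{-nR}\}\le\Pr\{\cO_n(\theta)\}+\mathcal{E}_n/\rho(e^{-nR}).
\end{equation}
Hence the supremum of $\liminf_n(-\frac1n\ln\mathcal{E}_n)$ is exactly $\zeta(R_T(0,\gamma))$. For $\alpha>0$, our converse concerns \eqref{excess}, and it is not claimed for arbitrary outage events.

\section{Properties of the Signal Sets}\label{props}

Throughout, $\lambda>-1$ and $v=1+\lambda$. We write $\phi_\tau$ for the $\mathcal{N}(0,\tau)$ density, $\phi=\phi_1$, and $W_a$ for the $\mathcal{N}(a,I)$ density and its law. The R\'enyi divergence is $D_\beta(f\|q)=\frac1{\beta-1}\ln\int f^\beta q^{1-\beta}$. It is non-decreasing in $\beta$, and $D_1$ is the Kullback--Leibler divergence. Put
\[
h_\lambda=\frac12\ln(2\pi)+\frac{v\ln v}{2\lambda},\qquad h_0=\frac12\ln(2\pi e).
\]
Then $\phi^{1/v}=e^{\lambda h_\lambda/v}\phi_v$ and $\ln L-h_0=\frac12\ln\gamma-\mu$.

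\medskip\noindent
1.~\emph{The effective size of a set.} For bounded $\cA\subset\R^m$, define
\[
N_\lambda(\cA)=\inf_q\,\sup_{a\in\cA}\exp D_{1/v}(W_a\|q),\qquad N_\lambda(\emptyset)=0,
\]
where $q$ ranges over probability densities. Its logarithm is the R\'enyi radius, or capacity, of $\cA$ \cite{Nak1}. In particular, $\ln N_0(\cA)$ is the Shannon capacity with inputs in $\cA$, and for $\lambda=0$ the infimum is attained by a mixture of the $W_a$ with $a$ in the closure of $\cA$.

The function $N_\lambda$ is monotone and translation invariant, and
\begin{equation}\label{sub}
N_\lambda(\cA\cup\cB)\le N_\lambda(\cA)+N_\lambda(\cB),\qquad
N_\lambda(\cA\times\cB)\le N_\lambda(\cA)N_\lambda(\cB).
\end{equation}
For the first inequality, mix two nearly optimal densities in proportion to the two sizes. For the second, take their product. The choice $q=\phi$ gives $N_\lambda([0,\delta])\le e^{\delta^2/(2v)}$, and so $N_\lambda([0,\ell])\le\lceil\ell\rceil e^{1/(2v)}$.

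If $\lambda\ne0$ and $\cA\subset\R$ is compact and non-empty, then some probability measure $\nu$ on $\cA$ satisfies
\begin{equation}\label{dual}
N_\lambda(\cA)\le e^{-h_\lambda}\Bigl[\int(\nu*\phi_v)^v\Bigr]^{-1/\lambda}.
\end{equation}
Indeed, let $\nu$ minimize $\lambda^{-1}\int f^v$, where $f=\nu*\phi^{1/v}$. Differentiating toward the point mass at $a\in\cA$ gives $\lambda^{-1}\int f^\lambda W_a^{1/v}\ge\lambda^{-1}\int f^v$. With $q=f^v/\int f^v$, this reads $D_{1/v}(W_a\|q)\le-\lambda^{-1}\ln\int f^v$, which is \eqref{dual}.

\medskip\noindent
2.~\emph{Estimators and codes.} Given $R>0$, take $M=\lfloor e^{nR}/3\rfloor$ parameter values $\theta_i$ spaced $3e^{-nR}$ apart. The sets
\begin{equation}\label{regions}
\cD_i=\{y^n:\ |\hat\theta(y^n)-\theta_i|\le e^{-nR}\}
\end{equation}
are disjoint. Thus \eqref{excess} yields a code in $\cU_n$ with $M$ words and maximal error probability $o(e^{-n\alpha})$. By Fano's inequality,
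\begin{equation}\label{fano}
R_T(0,\gamma)\le\liminf_{n}\tfrac1n\ln N_0(\cU_n).
\end{equation}
Conversely, suppose that $\cU_n$ contains a code with $2\lceil e^{nR}\rceil$ words and average error probability $o(e^{-n\alpha})$. Keep the better half of the words, and assign them to the cells of a uniform quantizer of $\theta$. This shows that $R$ is $\alpha$-achievable.

\medskip\noindent
3.~\emph{Perturbations.} Let $\nu$ be a distribution on $[0,L]^m$, let $q=\int W_a\,\dd\nu(a)$, and let $\hat a(y)$ be the posterior mean of the input. Put $\imath(a,y)=\ln[W_a(y)/q(y)]$. Then
\[
\nabla_y\,\imath(a,y)=a-\hat a(y),\qquad \nabla_aD_1(W_a\|q)=a-\E\,\hat a(a+Z).
\]
For $a\in[0,L]^m$, all coordinates of these gradients are at most $L$ in absolute value. This has two consequences.
\begin{itemize}
\item[(P1)] If $\cA,\cB\subseteq[0,L]^m$ and each point of $\cB$ is within $\ell_1$-distance $\epsilon$ of $\cA$, then $N_0(\cB)\le e^{L\epsilon}N_0(\cA)$.
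\item[(P2)] Let $\nu$ have finite support and mutual information $I$. Suppose that, for every $j$, each concatenation of $j$ support points is within $\ell_1$-distance $j\epsilon$ of a vector of $\cU_{jm}$. Then $R_T(0,\gamma)\ge(I-L\epsilon)/m$.
\end{itemize}
For (P1), use the optimal $q$ of $\cA$. For (P2), draw nominal words from $\nu^j$ and transmit the nearby vectors. Accept a nominal word if the sum of $\imath$ over its blocks is at least $j(I-L\epsilon-\eta)$, with $\eta>0$ small. By the gradient bound and the law of large numbers, the correct word is accepted with probability tending to one. Since $\int e^{\imath(a,y)}\dd\nu(a)=1$ for every $y$, any other word is accepted with probability at most $e^{-j(I-L\epsilon-\eta)}$. The union bound finishes the proof.

\medskip\noindent
4.~\emph{Counting branches.} Define
\[
C_\lambda(T)=\limsup_n\tfrac1n\ln N_\lambda(\cU_n).
\]
As in the lap-counting bound on topological entropy \cite{MS}, $[0,1]$ splits into at most $r^n$ intervals on which $s_1,\ldots,s_n$ are all monotone in $s_0$. On each of them, the vector $(\lfloor Ls_t/\delta\rfloor)_{t\le n}$ takes at most $1+nL/\delta$ values. By \eqref{sub}, $N_\lambda(\cU_n)\le r^n(1+nL/\delta)e^{n\delta^2/(2v)}$. As $\delta>0$ is arbitrary,
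\begin{equation}\label{lnr}
C_\lambda(T)\le\ln r .
\end{equation}

\medskip\noindent
5.~\emph{The loss function.} Let $\Theta_\tau(x)=\sum_{j\in\Z}\phi_\tau(x+j)$ be the wrapped Gaussian density on $\R/\Z$. Define
\begin{equation}\label{G}
G_\lambda(\Delta)=\frac1\lambda\ln\int_0^1\Theta_{v/\Delta^2}^{\,v}\,\dd x,\qquad
G_0(\Delta)=\int_0^1\Theta_{1/\Delta^2}\ln\Theta_{1/\Delta^2}\,\dd x,
\end{equation}
and $V_\lambda(\Delta)=\Delta\,e^{-h_\lambda-G_\lambda(\Delta)}$. These functions are continuous in $(\lambda,\Delta)$. By Jensen's inequality and $\Theta_{\tau+\tau'}=\Theta_\tau*\Theta_{\tau'}$, the function $G_\lambda$ is positive and non-decreasing in $\Delta$. It tends to zero as $\Delta\to0$. A change of variables gives
\begin{equation}\label{gall}
E_\Delta(\lambda):=\lambda\ln V_\lambda(\Delta)=-\ln\int_{-\Delta/2}^{\Delta/2}\Bigl[\sum_{j\in\Z}\phi(y+j\Delta)^{1/v}\Bigr]^v\dd y .
\end{equation}
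Comparing the integrand with $\sum_j\phi(y+j\Delta)$ shows that $V_\lambda\le1$. For $\lambda\ne0$, dominated convergence gives $V_\lambda(\Delta)\to1$ as $\Delta\to\infty$.

By H\"older's inequality, the integrand and then the integral in \eqref{gall} are strictly log-convex in $v$. So $E_\Delta$ is strictly concave, with $E_\Delta(0)=0$. It follows that $V_\lambda$ decreases in $\lambda$, and that
\begin{equation}
\alpha_c(\Delta):=E_\Delta(1)-E_\Delta'(1)>0 .
\end{equation}
We shall also use
\begin{equation}\label{dini}
\omega(\lambda):=\sup_{\Delta>0}\ln\frac{V_{-\lambda}(\Delta)}{V_\lambda(\Delta)}\longrightarrow0\qquad(\lambda\downarrow0).
\end{equation}
The logarithm extends continuously to $\Delta\in[0,\infty]$, with end values $h_\lambda-h_{-\lambda}$ and $0$. It decreases pointwise to zero as $\lambda\downarrow0$, so \eqref{dini} follows from Dini's theorem.

\medskip\noindent
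6.~\emph{Unions of short intervals.} The next lemma is proved in Appendix~B.

\begin{lemma}\label{local}
For $\lambda\ne0$ and $\epsilon>0$ there are $\delta,g>0$ with the following property. Let $\cB_1,\ldots,\cB_J\subset\R$ have diameters at most $\ell$. Let $\cB_j$ be covered by $k_j$ closed intervals of length $\delta$, and put $K=\sum_jk_j$. Then, for every $\Delta>0$,
\[
\sum_{j=1}^JN_\lambda(\cB_j)\le e^\epsilon\,V_\lambda(\Delta)\max\Bigl\{K,\ \frac{J(\ell+g)}{\Delta}\Bigr\}.
\]
\end{lemma}

\noindent
7.~\emph{The growth rate of the signal set.} We can now combine the amplitude constraint with the dynamics.

\begin{lemma}\label{growth}
For $\lambda\ne0$ and $\epsilon>0$ there is $L_0$ such that, for all $L\ge L_0$, $r\ge2$ and $T\in\cT_r$,
\[
C_\lambda(T)\le\ln[rV_\lambda(L/r)]+\epsilon .
\]
\end{lemma}

\begin{proof}
We prove the claim with $3\epsilon$ in place of $\epsilon$. Choose $\Delta_1$ so that $V_\lambda(\Delta)\ge e^{-\epsilon}$ for $\Delta>\Delta_1$. For such $\Delta$, the claim follows from \eqref{lnr}. Assume therefore that $\Delta=L/r\le\Delta_1$.

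Partition $[0,1]$ into $J=\lceil\sqrt L\rceil$ equal intervals $I_1,\ldots,I_J$, and let
\[
\cB_{ij}=L\cdot(I_i\cap T^{-1}I_j),\qquad A_{ij}=N_\lambda(\cB_{ij}).
\]
An orbit that visits $I_{j_1},\ldots,I_{j_{n+1}}$ has its signal in $\prod_{t\le n}\cB_{j_tj_{t+1}}$. Hence, by \eqref{sub},
\begin{equation}\label{transfer}
N_\lambda(\cU_n)\le\mathbf{1}^{\top}A^n\mathbf{1}.
\end{equation}

Take $\delta$ and $g$ from Lemma~\ref{local}. The set $L\cdot T^{-1}I_j$ consists of at most $r$ disjoint intervals. Call their total length $b_j$, so that $\sum_jb_j=L$. Cutting them at the cell boundaries leaves at most $r+J$ intervals. The sets $\cB_{1j},\ldots,\cB_{Jj}$ therefore need at most $r+J+b_j/\delta$ covering intervals in total.

Let $L$ be so large that $J\Delta_1/L\le\epsilon$ and $Jg/L\le\epsilon$; then $J/r\le\epsilon$. Lemma~\ref{local}, with $\ell=L/J$, gives
\[
\sum_iA_{ij}\le e^{2\epsilon}\,rV_\lambda(\Delta)\,z_j,\qquad z_j:=1+\frac{b_j}{r\delta}.
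\]
Some $z_j$ may be large, since $T$ need not be expanding. However, $\sum_i(z_i-1)=\Delta/\delta$, and so
\[
\sum_iz_iA_{ij}\le e^{2\epsilon}\,rV_\lambda(\Delta)\,z_j+\frac{\Delta_1}{\delta}N_\lambda([0,L/J]).
\]
The last term is $O(\sqrt L)$, whereas $rV_\lambda(\Delta)\ge Le^{-h_\lambda-G_\lambda(\Delta_1)}$. Thus $z^{\top}A\le e^{3\epsilon}rV_\lambda(\Delta)z^{\top}$ for all large $L$, uniformly in $r$ and $T$. Since $z\ge\mathbf{1}$, iterating this inequality in \eqref{transfer} proves the claim.
\end{proof}

\section{A Tight Lower Bound on the Weak-Noise Error}\label{conv}

Define
\begin{equation}\label{Lambda}
\Lambda(\alpha,\Delta)=\inf_{\lambda>0}\Bigl\{\frac\alpha\lambda+\frac{(1+\lambda)\ln(1+\lambda)}{2\lambda}-\frac12+G_\lambda(\Delta)\Bigr\}.
\end{equation}
By item 5, $\Lambda(0,\Delta)=G_0(\Delta)$, and
\begin{equation}\label{identity}
\sup_{\lambda>0}\Bigl\{\ln[rV_\lambda(\Delta)]-\frac\alpha\lambda\Bigr\}=\frac12\ln\gamma-\mu-\Lambda(\alpha,\Delta).
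\end{equation}

\begin{theorem}\label{thconv}
For $\alpha\ge0$ and $\epsilon>0$ there is $\gamma_0$ such that the following hold for all $\gamma\ge\gamma_0$, $r\ge2$ and $T\in\cT_r$, with $\Delta=\sqrt{12\gamma}/r$.
\begin{itemize}
\item[(a)] For any encoders, estimators and outage events with $\sup_\theta\Pr\{\cO_n(\theta)\}\le p_0<1$, and for all large $n$,
\[
\mathcal{E}_n\ge\frac{1-p_0}{2}\,\rho\bigl(e^{-n[C-\mu-G_0(\Delta)+\epsilon]}\bigr).
\]
\item[(b)] $R_T(\alpha,\gamma)\le C-\mu-\Lambda(\alpha,\Delta)+\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $R=C-\mu-G_0(\Delta)+\epsilon$, so that $R\ge\ln[rV_0(\Delta)]+\epsilon$. Choose $\lambda\in(0,1)$ with $\omega(\lambda)\le\epsilon/4$. By Lemma~\ref{growth}, $0\le C_{-\lambda}(T)\le R-\epsilon/2$ for large $\gamma$. Put $\beta=1/(1-\lambda)$. For large $n$, there is then a density $q$ with $D_\beta(W_a\|q)\le n(R-\epsilon/4)$ for all $a\in\cU_n$.

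One of the sets \eqref{regions} has $q(\cD_i)\le1/M$. If $a$ is the signal of $\theta_i$, H\"older's inequality gives
\[
W_a(\cD_i)\le\bigl[q(\cD_i)\,e^{D_\beta(W_a\|q)}\bigr]^{\lambda}\longrightarrow0 .
\]
Now \eqref{markov} gives (a). This also proves (b) for $\alpha=0$.

(b) Let $\alpha>0$. We use the tilting argument of \cite{SGB}, with an output density averaged over several orders, in the spirit of Augustin's method \cite{Nak2}.

Choose $\eta>0$ with $\alpha\eta\le\epsilon/4$, and put $\lambda_k=1/(k\eta)$. Choose $K$ so that $\lambda_K<1$ and $\omega(\lambda_K)\le\epsilon/4$. Apply Lemma~\ref{growth}, with $\epsilon/4$, to each $\lambda$ in $\{\lambda_1,\ldots,\lambda_K,-\lambda_K\}$. This determines $\gamma_0$.

Fix $\gamma\ge\gamma_0$ and $T$. Let $q_m$ be the average of $K+1$ densities that nearly attain $N_\lambda(\cU_m)$ for these values of $\lambda$. Averaging costs at most $\ln(K+1)$. We can therefore fix $m$ so large that, for all these $\lambda$ and all $a\in\cU_m$,
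\begin{equation}\label{block}
D_{1/(1+\lambda)}(W_a\|q_m)\le m\{\ln[rV_\lambda(\Delta)]+\epsilon/2\}.
\end{equation}

Let $R>0$ be $\alpha$-achievable. By appending fewer than $m$ ignored samples, we may assume that $m$ divides $n$; this changes $nR$ and $n\alpha$ by $O(1)$. Let $q$ be the product of $n/m$ copies of $q_m$. Pick $i$ with $q(\cD_i)\le1/M$, and let $W$ be the output density under $\theta_i$. Each block of its signal lies in $\cU_m$. Define
\[
\kappa(\beta)=\ln\int W^\beta q^{1-\beta},\qquad f_\beta=e^{-\kappa(\beta)}W^\beta q^{1-\beta},\qquad \beta_1=\frac1{1+\lambda_1}.
\]

The function $\kappa$ is a sum of $n/m$ block terms $\kappa_a(\beta)=(\beta-1)D_\beta(W_a\|q_m)$. By \eqref{block}, these are uniformly bounded on $(0,1/(1-\lambda_K)]$. For small fixed $d>0$ and $\beta\in[\beta_1,1]$, the inequality $x^2\le d^{-2}(e^{dx}+e^{-dx})$ gives
\[
\kappa_a''(\beta)\le d^{-2}\bigl[e^{\kappa_a(\beta+d)-\kappa_a(\beta)}+e^{\kappa_a(\beta-d)-\kappa_a(\beta)}\bigr]=O(1).
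\]
So $\ln(W/q)$ has variance $O(n)$ under $f_\beta$, uniformly in $\beta\in[\beta_1,1]$. By Chebyshev's inequality, on a set of $f_\beta$-probability at least $3/4$, both $\ln(f_\beta/W)$ and $\ln(f_\beta/q)$ are within $O(\sqrt n)$ of their means. Splitting this set along $\cD_i$, we get
\begin{equation}\label{test}
\tfrac34\le e^{D_1(f_\beta\|W)+O(\sqrt n)}\,W(\cD_i^c)+e^{D_1(f_\beta\|q)+O(\sqrt n)}/M .
\end{equation}

Let $a_n=n\alpha-n^{2/3}$. If some $\beta\in[\beta_1,1)$ has $D_1(f_\beta\|W)=a_n$, choose it. Otherwise $D_1(f_{\beta_1}\|W)<a_n$, by continuity and $f_1=W$, and we choose $\beta=\beta_1$. In both cases the first term of \eqref{test} tends to zero. With $\xi=\beta/(1-\beta)\ge\eta$, it follows that
\[
\ln M\le D_1(f_\beta\|q)+o(n)=D_\beta(W\|q)-\xi D_1(f_\beta\|W)+o(n).
\]
Let $k=\min\{K,\lceil\xi/\eta\rceil\}$. Then $\xi D_1(f_\beta\|W)\ge(k-1)\eta a_n$; in the second case this holds because $k=1$. If $\xi\le k\eta$, then $\beta\le1/(1+\lambda_k)$, and we apply \eqref{block} with $\lambda_k$. Otherwise $k=K$, and we apply it with $-\lambda_K$. Either way,
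\[
R\le\ln[rV_{\lambda_k}(\Delta)]-\frac{\alpha}{\lambda_k}+\alpha\eta+\omega(\lambda_K)+\frac\epsilon2 .
\]
Now use \eqref{identity} and $\frac12\ln\gamma\le C$.
\end{proof}

\emph{Discussion.} Since $G_0>0$, Theorem~\ref{thconv} implies \eqref{old}. If $r\le e^{C-\mu}$, then $\Delta\ge\sqrt{2\pi e}-o(1)$, and numerical evaluation of \eqref{G} gives $G_0(\sqrt{2\pi e})\approx0.104$. In that range, the loss relative to $C$ is thus at least about $0.280$ nats, or $2.43$~dB, compared with $1.53$~dB in \eqref{old}.

The autocorrelation-based bound discussed in \cite{M23} does not detect this loss. For the saw-tooth map, the correlation coefficient is $1/r$, and that bound is $C-O(1/r)$.

If $G_\lambda$ is deleted from \eqref{Lambda} and $\alpha>0$, the minimizer is the root $w$ of $w-\ln(1+w)=2\alpha$, and the minimum is $\frac12\ln(1+w)$. This is the outage term of \cite{M19,M23}. The function $\Lambda(\alpha,\Delta)$ is strictly larger for every $\Delta>0$.

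\section{Attaining the Bound with the Saw-Tooth Map}\label{ach}

\begin{theorem}\label{thach}
Let $T$ be the saw-tooth map with $r\ge2$ branches. For all $\gamma>0$ and $\alpha\ge0$,
\begin{equation}\label{saw}
R_T(\alpha,\gamma)\ge\sup_{0<\lambda\le1}\Bigl\{\ln\Bigl[rV_\lambda\Bigl(\frac L{r+1}\Bigr)\Bigr]-\frac\alpha\lambda\Bigr\}.
\end{equation}
This remains true if $\|u^n\|^2\le nQ$ is required for every $\theta$.
\end{theorem}

\begin{proof}
Let $m=\lfloor(1-\epsilon)n\rfloor$. Set $s_{m+1}=\frac12$ for odd $r$, and $s_{m+1}=\frac r{2r+2}$ for even $r$. This point has period one or two, and $u_t^2\le Q/3$ for $t>m$. The digits $x_1,\ldots,x_m$ determine $s_1,\ldots,s_m$ through \eqref{back}, and we take $s_0=s_1/r$.

Let the digits be independent and uniform. If $s_{m+1}$ were uniform too, the ergodic theorem would give $\frac1m\sum_{t\le m}u_t^2\to Q$ in probability. Fixing $s_{m+1}$ changes the sum by $O(1)$. So, for large $n$, at least half of the digit strings satisfy $\|u^n\|^2\le nQ$. Draw $M$ codewords independently and uniformly from these strings.

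For $t\le m$,
\[
Y_t-Y_{t+1}/r=\Delta x_t+Z_t-Z_{t+1}/r .
\]
The noise on the right has covariance matrix at most $(1+1/r)^2I$. By adding independent Gaussian noise and rescaling, the receiver obtains a memoryless channel with input $\Delta'x_t$ and unit noise variance, where $\Delta'=L/(r+1)$. Maximum likelihood decoding of $Y^n$ does at least as well as decoding on this channel.

Put $e_j(y)=\phi(y-j\Delta')^{1/v}$. Each string has probability at most $2r^{-m}$. Hence, for $0<\lambda\le1$, Gallager's bound \cite[Thm.~5.6.1]{Gal} shows that the average error probability is at most
\[
4M^\lambda\Bigl[\int\Bigl(\frac1r\sum_{j=0}^{r-1}e_j\Bigr)^v\Bigr]^m
\le4M^\lambda\Bigl[r^{-v}\int\Bigl(\sum_{j=0}^{r-1}e_j\Bigr)\Bigl(\sum_{j\in\Z}e_j\Bigr)^\lambda\Bigr]^m
=\frac{4M^\lambda}{[rV_\lambda(\Delta')]^{\lambda m}} .
\]
The equality follows from periodicity and \eqref{gall}. Apply item 2 and let $\epsilon\to0$.
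\end{proof}

\begin{corollary}\label{exact}
Fix $\alpha\ge0$. As $\gamma\to\infty$,
\[
\sup_{T\in\cT_r}R_T(\alpha,\gamma)=C-\mu-\Lambda(\alpha,\Delta)+o(1),
\]
uniformly over those $r\ge2$ for which $\alpha\le\alpha_c(\Delta)$. The saw-tooth map attains this value up to $o(1)$. In particular, for vanishing outage probability and all $r\ge2$, the best weak-noise exponent is
\[
\zeta\bigl(C-\mu-G_0(\sqrt{12\gamma}/r)+o(1)\bigr).
\]
\end{corollary}

\begin{proof}
We have $\ln V_\lambda(L/(r+1))\ge\ln V_\lambda(L/r)-o(1)$, uniformly in $r$ and in $\lambda\in(0,1]$. For $r\ge\sqrt L$, monotonicity of $G_\lambda$ bounds the difference by $\ln(1+1/r)$. For $r<\sqrt L$, use $V_\lambda\le1$ and $V_\lambda(L/(r+1))\ge V_1(L/(r+1))\to1$.

For $\lambda\ge1$ and $\alpha\le\alpha_c(\Delta)$, concavity gives
\[
\frac{E_\Delta(\lambda)-\alpha}{\lambda}\le E_\Delta'(1)+\frac{\alpha_c(\Delta)-\alpha}{\lambda}\le E_\Delta(1)-\alpha .
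\]
So the supremum in \eqref{identity} may be restricted to $\lambda\le1$, and \eqref{saw} matches Theorem~\ref{thconv}(b).
\end{proof}

For $\alpha>\alpha_c(\Delta)$, the usual gap between the random coding and sphere-packing bounds remains, and we do not close it.

\section{The Exponent of a Given Piecewise Linear Map}\label{given}

For fixed $r$, Corollary~\ref{exact} says only that the best rate tends to $\ln r$. We now determine how the rate depends on $P$. Let $p_-=\min_xp(x)$, $p_+=\max_xp(x)$ and $c_P=p_+/(1-p_+)$.

\begin{theorem}\label{thgiven}
Let $T=T_P$.
\begin{itemize}
\item[(a)] For all $\gamma>0$ and $m\ge1$,
\[
\frac{\ln N_0(\cU_m)-12\gamma c_P}{m}\le R_T(0,\gamma)\le\frac{\ln N_0(\cU_m)}m .
\]
In particular, $R_T(0,\gamma)=C_0(T)$.
\item[(b)] $R_T(0,\gamma)<\ln r$ for all $\gamma>0$, and
\[
\lim_{\gamma\to\infty}-\frac1\gamma\ln\bigl[\ln r-R_T(0,\gamma)\bigr]=\frac32\cdot\frac{p_-^2}{1-p_-^2}.
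\]
\end{itemize}
\end{theorem}

The gap in (b) is thus governed by the shortest branch, and uniform $P$ is the unique maximizer of its exponent. The mechanism is the existence of distinct orbits at bounded distance, identified in \cite{Lalley} as an obstacle to recovering an orbit. Our counting is in the style of the error-event analysis of \cite{For}.

\begin{proof}
(a) The upper bound follows from \eqref{fano}, \eqref{sub} and $\cU_{jm}\subseteq\cU_m^j$. For the lower bound, take any $j$ vectors of $\cU_m$, concatenate their digit strings, and run \eqref{back} from the terminal state $\frac12$. In each block, the $t$-th sample moves by at most $Lp_+^{m+1-t}$. So (P2) applies with $\epsilon=Lc_P$ to every finitely supported distribution on $\cU_m$.

(b) Let $d^2=p_-^2/(1-p_-^2)$ and fix a small $\epsilon>0$. Note that $L^2/8=3\gamma/2$.

\emph{Lower bound on the gap.} Let $p(x_*)=p_-$, and suppose first that $x_*<r-1$. Consider two words of length $k=2j+1$. Both begin with $j$ copies of $x_*$ and end with $j$ zeros, and their middle digits are $x_*$ and $x_*+1$. Give them any common terminal state and any common prefix.

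The two orbits agree after the middle position. At that position they differ by at most $p_-+p_+^j$. Going backward, the difference is multiplied by $p_-$ for $j$ steps, and by at most $p_+$ thereafter. For large $j$, their squared distance is therefore at most $d^2+\epsilon$. If $x_*=r-1$, use $x_*-1$ instead of $x_*+1$, and $r-1$ instead of $0$.

Let $P_e=\Pr\{Z_1>L\sqrt{d^2+\epsilon}/2\}$. For two equiprobable signals, the equivocation is at least minus the logarithm of the probability of correct decision, by Jensen's inequality. So the two signals just constructed form a set with $N_0\le2(1-P_e)$.

Now take $n=J(m+k)$, and split time into $J$ blocks of length $m+k$. Fix the first $m$ digits of each block, and also the $m$ digits after time $n$. There are $r^{(J+1)m}$ ways to do so. The state following each block is then known to within $p_+^m$. Hence the signal in each block is within $\ell_1$-distance $Lc_Pp_+^m$ of one of $r^k$ fixed vectors, two of which form a pair as above. By \eqref{sub} and (P1),
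\[
N_0(\cU_n)\le r^{(J+1)m}\bigl[(r^k-2P_e)\,e^{L^2c_Pp_+^m}\bigr]^J .
\]
By \eqref{fano},
\[
\ln r-R_T(0,\gamma)\ge\frac{2r^{-k}P_e-L^2c_Pp_+^m}{m+k}.
\]
For every $\gamma$, this is positive for large $m$. With $m=\lceil\gamma^2\rceil$, it equals $\exp\{-\frac32\gamma(d^2+\epsilon)+o(\gamma)\}$.

\emph{Upper bound on the gap.} Fix $s_{n+1}=\frac12$. Let digit strings $x,x'$ give orbits $s,s'$, and put $\delta_t=|s_t-s_t'|$ and $\bar\delta_t=\min\{\delta_t,1-\delta_t\}$. As a map of the circle, $T_P$ is $1/p_-$-Lipschitz, so $\bar\delta_t\ge p_-\bar\delta_{t+1}$. If $x_t\ne x_t'$, then \eqref{back} gives
\begin{equation}\label{differ}
\bar\delta_t\ge p_-(1-\delta_{t+1}).
\end{equation}
Suppose that $x$ and $x'$ disagree in $b$ positions. Each disagreement gives $\delta_t^2+\delta_{t+1}^2\ge p_-^2/2$, so $\|s-s'\|^2\ge bp_-^2/4$.

Call a disagreement at $t$ \emph{final} if there is none in $(t,t+k]$, and let $a$ be the number of final ones. At such a position, $\delta_{t+1}\le p_+^k$. If also $t\ge k$, then \eqref{differ} gives
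\[
\sum_{i=0}^{k-1}\delta_{t-i}^2\ge(1-p_+^k)^2\sum_{i=1}^kp_-^{2i}\ge d^2-\epsilon,
\]
provided that $k$ is chosen large. These windows are disjoint, and at most one final position has $t<k$. Taking a convex combination of the two estimates,
\[
e^{-L^2\|s-s'\|^2/8}\le\xi^{a-1}\eta^b,\qquad \xi=e^{-L^2(1-\epsilon)(d^2-\epsilon)/8},\quad\eta=e^{-L^2\epsilon p_-^2/32}.
\]
Each final position ends a cluster of disagreements whose gaps are at most $k$. Given $x$ and that position, there are at most $(kr)^j$ clusters with $j$ disagreements. For large $\gamma$, therefore,
\[
\sum_{x'}e^{-L^2\|s-s'\|^2/8}\le\xi^{-1}\Bigl[1+\xi\sum_{j\ge1}(kr\eta)^j\Bigr]^n\le\xi^{-1}(1+\xi)^n .
\]
By the Bhattacharyya bound, $M$ independent uniform digit strings form a code with average error probability at most $Mr^{-n}\xi^{-1}(1+\xi)^n$. Hence $R_T(0,\gamma)\ge\ln r-\xi$. Letting $\epsilon\to0$ in the two bounds completes the proof.
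\end{proof}

\section{Extension to Unlimited Branching and to Long-Range Memory}\label{memory}

In the long-range systems of \cite[Sec.~6]{M23}, $s_{t+1}=T_{P_t}(s_t)$, where $P_t$ is a probability vector on $r$ symbols that depends on the past digits $x_0,\ldots,x_{t-1}$. Items 2 and 4 of Section~\ref{props} apply to these systems without change. Let $R_r^{\rm mem}(\gamma)$ be the supremum of the $0$-achievable rates over all of them.

Let $C_S(\gamma)=\ln N_0([0,L])$ be Smith's amplitude-constrained capacity \cite{Smith}. A uniform input gives $C_S\ge\ln L-h_0$, and McKellips' bound \cite{McK} states that $C_S\le\ln(1+Le^{-h_0})$. Thus $C_S=C-\mu+o(1)$ at high SNR.

\begin{theorem}\label{thmem}
For every $\gamma>0$, we have $\sup_{r,P}R_{T_P}(0,\gamma)=C_S(\gamma)$. For every $r\ge4$,
\[
\min\{\ln(r-2),C_S(\gamma)\}\le R_r^{\rm mem}(\gamma)\le\min\{\ln r,C_S(\gamma)\}.
\]
\end{theorem}

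\begin{proof}
The upper bounds follow from \eqref{fano}, \eqref{lnr} and $\cU_n\subseteq[0,L]^n$.

Let $\nu$ be a finitely supported distribution on $(0,L)$ whose mutual information $I$ is close to $C_S$, and let $\eta>0$ be small. Choose $P$ so that $[c/L,(c+\eta)/L)$ is a branch for each atom $c$. Every sequence of atoms is then within $\eta$ per sample of a signal. By (P2), $R_{T_P}(0,\gamma)\ge I-L\eta$, which proves the first claim.

For the second claim we embed a random tree code. Label each string $(x_0,\ldots,x_{t-1})$ over $\{1,\ldots,r-2\}$ by an independent draw $c$ from $\nu$. Choose the corresponding $P_t$ so that its $r-2$ middle branches fill $[c/L,(c+\eta)/L)$. For other strings, $P_t$ is arbitrary. A path $x_0,\ldots,x_{n-1}$, completed by $x_n=1$ and $s_{n+1}=\frac12$, then gives a signal within $\eta$ per sample of its labels $c_1,\ldots,c_n$.

Draw $M$ independent uniform paths as codewords. Accept a path if
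\[
\sum_{t>j}\imath(c_t,Y_t)\ge(n-j)I-2nL\eta\qquad\text{for all }0\le j\le n .
\]
By the gradient bound of item 3 and the Chernoff bound, the correct path is rejected with exponentially small probability.

Another path shares a prefix of length exactly $j$ with the correct one with probability at most $(r-2)^{-j}$. Its labels after time $j$ are then independent of $Y^n$, so it is accepted with probability at most $e^{-(n-j)I+2nL\eta}$. The probability of a false acceptance is thus at most
\[
M(n+1)\exp\{-n[\min\{\ln(r-2),I\}-2L\eta]\}.
\]
At any rate below $\min\{\ln(r-2),I\}-2L\eta$, the expected error probabilities are summable in $n$. Hence one labeling of the infinite tree admits codes whose error probabilities tend to zero. Apply item 2, and let $\eta\to0$ and $I\to C_S$.
\end{proof}

It is concluded in \cite{M23} that memory of the remote past brings no benefit. Theorem~\ref{thmem} confirms this when $r$ is unrestricted. For a given $r$, however, memory can help. With $r=\lfloor e^{C-\mu}\rfloor$ and $\gamma\to\infty$, systems with memory reach $C-\mu-o(1)$. By Theorem~\ref{thconv}, every map in $\cT_r$ falls short of $C-\mu$ by at least $G_0(\sqrt{2\pi e})-o(1)$.

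\section*{Appendix A}
\subsection*{An Extremal Property of Equally Spaced Points}

The following is a version of the optimality of the rectangle rule for variation-diminishing kernels \cite{Hoa,Bab}. Comparing a minimizer with its own translate is a device from that literature; see \cite{Zh}.

\begin{lemma}\label{equal}
Let $\Phi\in C^1(0,\infty)$ have a strictly increasing derivative. For every $\tau>0$ and every probability measure $\nu$ on $\R/\Z$ supported on at most $K$ points,
\[
\int_0^1\Phi(\Theta_\tau*\nu)\,\dd x\ge\int_0^1\Phi(\Theta_{K^2\tau})\,\dd x .
\]
\end{lemma}

We use the Sturm--P\'olya theorem: convolution with $\Theta_\tau$ does not increase the number of cyclic sign changes of a continuous function \cite{Polya,Ang}. It implies the following.
\begin{quote}
(S) If a non-zero finite signed measure $\chi$ on the circle has at most $2k$ cyclic sign changes, then $\Theta_\tau*\chi$ has at most $2k$ zeros, counted with multiplicity.
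\end{quote}
Indeed, the bound on sign changes extends to measures by weak approximation. The function $\Theta_\tau*\chi$ is analytic and not identically zero. If it has a zero of order $j$ at $x_0$, then $\epsilon^{-j/2}(\Theta_{\tau-\epsilon}*\chi)(x_0+\sqrt\epsilon\,x)$ converges, as $\epsilon\downarrow0$, to a non-zero multiple of the $j$-th Hermite polynomial. That polynomial has $j$ simple real zeros. So, for small $\epsilon$, the number of sign changes of $\Theta_{\tau-\epsilon}*\chi$ is at least the number of zeros of $\Theta_\tau*\chi$.

\begin{proof}[Proof of Lemma~\ref{equal}]
A minimizer $\nu$ exists by compactness. Let it have exactly $k\le K$ atoms $a_1,\ldots,a_k$, and put $f=\Theta_\tau*\nu$. It suffices to show that the atoms are equally spaced and equally weighted. In that case $f$ is a translate of $\Theta_{k^2\tau}(kx)$, and $\int\Phi(\Theta_\tau)$ is non-increasing in $\tau$ by Jensen's inequality. We may assume $k\ge2$.

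Let $H=\Theta_\tau*\Phi'(f)$. Varying the positions and the weights gives $H'(a_i)=0$ and $H(a_i)=c$ for all $i$, with a common constant $c$. As $c$ is an average of values of $\Phi'$, we have $c=\Phi'(c')$ for some $c'>0$.

The function $\Phi'(f)-c$ has the sign of $f-c'=\Theta_\tau*(\nu-c'\dd x)$, and $\nu-c'\dd x$ has $2k$ sign changes. Applying (S) twice, $H-c$ has at most $2k$ zeros. The atoms account for all of them, each as a zero of order exactly two. Hence $H-c$ has one strict sign away from the atoms.

Let $d$ be the smallest gap between consecutive atoms. For $0<b<d$, the function $H(x)-H(x-b)$ has one sign at all the points $a_i$, and the opposite sign at all the points $a_i+b$. These points interlace, so the function has at least $2k$ zeros. Let $b\uparrow d$. By Rolle's theorem, $H(x)-H(x-d)$ either vanishes identically or has at least $2k$ zeros, counted with multiplicity.

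Let $\nu_d$ be the translate of $\nu$ by $d$, and suppose that $\nu_d\ne\nu$. The two measures share an atom location, so $\nu-\nu_d$ is supported on at most $2k-1$ points. The number of cyclic sign changes is even, and so it is at most $2k-2$. By (S), $f(x)-f(x-d)$ has at most $2k-2$ zeros. The same then holds for the sign changes of $\Phi'(f(x))-\Phi'(f(x-d))$. By (S) again, $H(x)-H(x-d)$ has at most $2k-2$ zeros, a contradiction.

Thus $\nu_d=\nu$, which forces equal gaps and equal weights.
\end{proof}

\section*{Appendix B}
\subsection*{Proof of Lemma~\ref{local}}

Discard the empty sets, take closures, and translate so that $\cB_j\subseteq[-\ell/2,\ell/2]$. Let $\nu_j$ be a measure on $\cB_j$ as in \eqref{dual}.

\emph{Reduction to atoms.} Moving mass by at most $\delta$, we obtain a measure $\nu_j'$ supported on at most $k_j$ points of $\cB_j$. For $0<\tau<\tau'$ and $|y-y'|\le\delta$, we have $y'^2/\tau'\le y^2/\tau+\delta^2/(\tau'-\tau)$, and so
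\[
\phi_\tau(y)\le\sqrt{\tau'/\tau}\;e^{\delta^2/[2(\tau'-\tau)]}\,\phi_{\tau'}(y').
\]
Choose $v'$ close to $v$, with $v'<v$ if $\lambda>0$ and $v'>v$ if $\lambda<0$. Put
\[
f_j=\nu_j'*\phi_{v'},\qquad n_j=\Bigl(\int f_j^v\Bigr)^{-1/\lambda},\qquad S=\sum_jn_j .
\]
If $\lambda>0$, the inequality above bounds $f_j$ by a multiple of $\nu_j*\phi_v$. If $\lambda<0$, it bounds $\nu_j*\phi_v$ by a multiple of $f_j$. In both cases, \eqref{dual} gives
\begin{equation}\label{B1}
\sum_jN_\lambda(\cB_j)\le c_1e^{-h_\lambda}S. \tag{B.1}
\end{equation}
The constant $c_1$ can be made arbitrarily close to one by choosing first $v'$ and then $\delta$.

\emph{Placement on a circle.} Let
\[
\Gamma=\max\{J(\ell+g),\ K\Delta\sqrt{v'/v}\}.
\]
Let $f$ be the density $\sum_j(n_j/S)f_j(y-j\Gamma/J)$, wrapped onto a circle of length $\Gamma$. For $i\in\Z$, let $B_i=[(i-\frac12)\Gamma/J,(i+\frac12)\Gamma/J)$. Define $f^{(i)}$ in the same way as $f$, but with each $f_j$ restricted to $B_i$. Then $f=\sum_if^{(i)}$, and the $J$ summands of each $f^{(i)}$ have disjoint supports on the circle. Therefore
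\[
\sum_i\int(f^{(i)})^v=\sum_j(n_j/S)^vn_j^{-\lambda}=S^{-\lambda}.
\]

For $y\ge\ell/2$ and $c\ge0$, we have $f_j(y+c)\le e^{-c^2/(2v')}f_j(y)$, and the same holds symmetrically on the left. For $i\ne0$, the window $B_i$ is at distance at least $|i|g/2$ from $[-\ell/2,\ell/2]$. Hence, for all $i$,
\[
\int(f^{(i)})^v\le e^{-vi^2g^2/(8v')}S^{-\lambda}.
\]
If $\lambda>0$, Minkowski's inequality gives
\[
\int f^v\le\Bigl(\sum_ie^{-i^2g^2/(8v')}\Bigr)^vS^{-\lambda}.
\]
If $\lambda<0$, then $f\ge f^{(0)}$ gives
\[
\int f^v\ge\Bigl(1-\sum_{i\ne0}e^{-vi^2g^2/(8v')}\Bigr)S^{-\lambda}.
\]
In both cases, for large $g$,
\begin{equation}\label{B2}
S\le c_2\Bigl(\int f^v\Bigr)^{-1/\lambda}, \tag{B.2}
\end{equation}
where $c_2$ depends only on $\lambda$, $v'$ and $g$, and tends to one as $g\to\infty$.

\emph{Comparison with equal spacing.} The function $\Gamma f(\Gamma x)$ is the convolution of $\Theta_{v'/\Gamma^2}$ with a probability measure on at most $K$ points. Also, $K^2v'/\Gamma^2\le v/\Delta^2$. Apply Lemma~\ref{equal} with $\Phi(z)=z^v/\lambda$, together with the monotonicity of $\int\Phi(\Theta_\tau)$ in $\tau$. This gives
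\[
\frac{\Gamma^\lambda}{\lambda}\int f^v\ge\frac1\lambda e^{\lambda G_\lambda(\Delta)}.
\]
For either sign of $\lambda$, it follows that $(\int f^v)^{-1/\lambda}\le\Gamma e^{-G_\lambda(\Delta)}$. With \eqref{B1} and \eqref{B2},
\[
\sum_jN_\lambda(\cB_j)\le c_1c_2\,V_\lambda(\Delta)\,\Gamma/\Delta .
\]
Finally, choose $v'$, $\delta$ and $g$ so that $c_1c_2\max\{1,\sqrt{v'/v}\}\le e^\epsilon$. These choices depend only on $\lambda$ and $\epsilon$. \qed

\end{document}
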